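# LAGRANGE MULTIPLIERS OF PARABOLIC STATE CONSTRAINTS HAVE NO CANTOR PART IN ONE AND TWO SPACE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic parabolic problems with distributed control, a pointwise lower bound on the state and no control constraints, in space dimension $N\le2$. The coefficients are smooth, the desired state is square integrable, and the bound and the reference control have suitable Sobolev regularity. We prove that, inside the space-time cylinder, the Lagrange multiplier is the sum of an explicit function on the active set and a density on countably many moving points ($N=1$) or curves ($N=2$). No Slater point and no assumption on the active set are needed. The case $N\ge3$ remains open.

**Key words.** Optimal control, parabolic equations, pointwise state constraints, Lagrange multipliers, free boundaries, rectifiability.

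**AMS subject classifications.** 49K20, 49N60, 35R35, 28A75

**1. Introduction.** Multipliers of pointwise state constraints are in general measures, see Casas [8]. For this reason, Meyer, Rösch and Tröltzsch [13] replaced $y\ge y_c$ by $y\ge y_c-\varepsilon u$ in elliptic and parabolic problems. They tested the method on two elliptic examples. In the first, the multiplier to be approximated is a function. In the second, it is a function plus a line measure. This raises the question whether anything else can occur, for instance a measure on a Cantor set or on a fractal curve. We show that, for distributed parabolic control with regular data and $N\le2$, these two patterns are the only ones.

For elliptic problems, Bergounioux and Kunisch [6] obtained such a decomposition by assuming that the active set is regular. Without that assumption, Casas, Mateos and Vexler [9] proved that the multiplier lies in $H^{-1}$. For parabolic problems, Christof and Vexler [10] proved $L^\infty(L^2)\cap L^2(H^1)$ regularity of the control under a compatibility condition. These Sobolev estimates do not exclude fractal multipliers.

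The elliptic problem is closely related to the biharmonic obstacle problem. Its solutions are locally $H^3$ by Frehse [11], and $C^2$ in the plane by Caffarelli and Friedman [7]. Aleksanyan [1] proved regularity of free boundaries that are assumed to be flat and non-tangentially accessible. We know of no published description of the singular part of a parabolic multiplier without structural hypotheses.

Our proof first shows that almost every time slice solves a biharmonic obstacle problem with an $L^2$ load. We analyze this problem for arbitrary such loads and then join the slices. Several ideas are borrowed:

- difference quotients from [11], and Lemma 3.2(i) from [7];
- iterated blow-ups from Preiss [14];
- the counting of nodal domains from the theory of harmonic mappings [2];
- analytic continuation in the spirit of Sakai [16];
- improvement of flatness, used for this equation in [1].

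The counting of nodal domains is the step that we cannot extend to $N\ge3$.

**2. The control problem and its multiplier.** Let $\Omega\subset\mathbb R^N$, $N\in\{1,2\}$, be a bounded Lipschitz domain and $Q=\Omega\times(0,T)$. Put
$$\mathcal Ly=y_t+A_0y+\sum b_i\partial_iy+c_0y,\qquad A_0y=-\sum\partial_i(a_{ij}\partial_jy),$$
with coefficients in $C^\infty(\bar Q)$ and $(a_{ij})$ symmetric and positive definite. We study
$$(P)\quad\left\{\begin{array}{ll}\text{minimize}&\frac12\|y-y_d\|^2_{L^2(Q)}+\frac\kappa2\|u-u_d\|_{L^2(Q)}^2\\ \text{subject to}&\mathcal Ly=u\ \text{ in }Q,\quad \partial_{\nu_A}y=0,\quad y(0)=y_0,\\ &y\ge y_c\ \text{ a.e. in }Q.\end{array}\right.$$
Here $\kappa>0$, $y_0\in L^2(\Omega)$ and $y_d,u_d,y_c\in L^2(Q)$. We assume that (P) is feasible and that
$$u_d\in W^{2,1}_{2,\rm loc}(Q),\qquad y_c\in W^{4,2}_{2,\rm loc}(Q).$$
Then there is a unique solution $(\bar y,\bar u)$, and $\bar y\in W^{2,1}_{2,\rm loc}(Q)$. Define the distribution
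$$\bar\mu=\bar y-y_d+\kappa\mathcal L^*(\bar u-u_d).$$
The variations $(\bar y+s\varphi,\bar u+s\mathcal L\varphi)$ show that
$$\langle\bar\mu,\varphi\rangle\ge0\quad\text{for all compactly supported }\varphi\in W^{2,1}_2(Q)\text{ with }\bar y+\varphi\ge y_c.\tag{2.1}$$
Thus $\bar\mu$ is a nonnegative Radon measure in $Q$. By the adjoint and gradient equations, every Karush-Kuhn-Tucker multiplier agrees with $\bar\mu$ in $Q$. We write
$$\mathcal A=\{\bar y=y_c\},\qquad \rho=y_c-y_d+\kappa\mathcal L^*(\mathcal Ly_c-u_d)\in L^2_{\rm loc}(Q).$$

**THEOREM 2.1.** *Under these assumptions, there are a Borel set $\Sigma\subset\mathcal A$ with time slices $\Sigma_t$ and a function $\theta:\Sigma\to(0,\infty)$ such that*
$$\bar\mu=\rho\,\chi_{\mathcal A}\,dx\,dt+\big(\theta\,\mathcal H^{N-1}\llcorner\Sigma_t\big)\,dt\quad\text{in }Q.\tag{2.2}$$
*The set $\Sigma$ is covered by countably many graphs $x\cdot e=g(x\cdot e^\perp,t)$, $|e|=1$, with*
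$$|g(s,t)-g(s',t')|\le|s-s'|+|t-t'|^{1/2}.$$
*For $N=1$ the variable $s$ is absent. At each $(x_0,t_0)\in\Sigma$ there is a unit vector $n$ such that, for all $\zeta\in C_c^\infty(\mathbb R^{N+1})$,*
$$\lim_{r\downarrow0}r^{-N-1}\int\zeta\Big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\Big)d\bar\mu=\theta(x_0,t_0)\int_{\mathbb R}\int_{n^\perp}\zeta\,d\mathcal H^{N-1}dt.\tag{2.3}$$

No claim is made about mass on $\partial Q$.

**3. Reduction to a class of obstacle problems.** Put $w=\bar y-y_c$ and $\mu=\bar\mu/\kappa$. Then
$$\mathcal L^*\mathcal Lw=\mu-(\rho+w)/\kappa,\qquad \mathcal L^*\mathcal L=-\partial_t^2+A_0^2+R,$$
where $R$ has order at most three if $\partial_t$ is counted twice.

**LEMMA 3.1.** *The function $w$ is continuous, and $D^3w,\nabla w_t,D^2w_t,w_{tt}\in L^2_{\rm loc}(Q)$. There is $F\in L^2_{\rm loc}(Q)$, equal to $-\rho/\kappa$ a.e. on $\mathcal A$, such that $\mu=\mu_t\,dt$, where for almost every $t$*
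$$\mu_t=A_0^2w(\cdot,t)-F(\cdot,t)$$
*is a nonnegative measure supported in $\{w(\cdot,t)=0\}$.*

*Proof:* Let $0\le\eta\in C_c^\infty(Q)$ and $z=\eta w$. Then $-z_{tt}+A_0^2z=\eta\mu+\tilde f$, where $\tilde f\in L^2(H^{-1})$ contains derivatives of $w$ of order at most three. By (2.1), $\langle\eta\mu,z\rangle=0$, and $\eta\mu$ is nonnegative on translates of $z$. Testing with the second difference quotient $-D_{-h}D_hz$ and using the elliptic $H^2$ estimate, we obtain
$$\|D_hz_t\|_{L^2}^2+c\|D_hz\|^2_{L^2(H^2)}\le C+|\langle\tilde f,D_{-h}D_hz\rangle|.$$
For spatial increments, the last term is at most $C\|D_hz\|_{L^2(H^2)}$. Hence $D^3w,\nabla w_t\in L^2_{\rm loc}$, and therefore $\tilde f\in L^2$. For time increments, the last term is now at most $\|\tilde f\|_{L^2}\|D_hz_t\|_{L^2}$. This gives $w_{tt},D^2w_t\in L^2_{\rm loc}$, and so $w$ is continuous.

Set $F=w_{tt}-Rw-(\rho+w)/\kappa$. The derivatives of $w$ in this expression vanish a.e. on $\{w=0\}$. The assertions on $\mu_t$ follow from $\mu\ge0$ and $\int w\,d\mu=0$ by testing with products $\zeta(x)\psi(t)$. ■

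This leads to the following class. Until Theorem 7.1 inclusive, there is no time variable.

**DEFINITION.** *A solution with load $f\in L^2_{\rm loc}$ in an open subset of $\mathbb R^2$ is a continuous function $w\ge0$ such that $\mu=\Delta^2w-f$ is a nonnegative measure and $w=0$ on $K=\operatorname{supp}\mu$.*

We write $v=\Delta w$, $L=\{x_2=0\}$ and $s^\pm=\max(\pm s,0)$. The traceless Hessian is $\mathring D^2w$, and $M(w,r)$ is the mean of $w$ over $\partial B_r$. A measure is called *rectifiable* if it is absolutely continuous with respect to $\mathcal H^1$ on a countable union of Lipschitz graphs.

In a disc $B$ compactly contained in the domain,
$$w=\Phi*(\mu\llcorner B)+h,\qquad \Phi=\tfrac1{8\pi}|x|^2\log|x|,\qquad h\in H^4_{\rm loc}(B)\subset C^{2,3/4}_{\rm loc}(B).\tag{3.1}$$
Moreover,
$$M(w,r)=w(0)+\int_0^r\int_0^s\tau M(v,\tau)\,d\tau\,\frac{ds}s.\tag{3.2}$$

**LEMMA 3.2.** *(i) Every solution is $C^2$, and $\mu$ has no atoms. On $K$ we have $D^2w\ge0$ and $\det D^2w=0$.*

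*(ii) Let $w_k$ be solutions, bounded in $L^1_{\rm loc}$, with loads tending to zero in $L^2_{\rm loc}$. Then a subsequence converges in $C^1_{\rm loc}$ to a solution $W$ with zero load. The measures converge weakly, the Laplacians in $L^1_{\rm loc}$, and the traceless Hessians locally uniformly.*

*Proof:* (i) By (3.1), $v$ is a logarithmic potential plus a continuous function. Formula (3.2) gives $v\ge0$ on $K$. So the potential is finite on $K$, there are no atoms, and $K$ has no isolated points. The kernel $\mathring D^2\Phi$ is bounded and continuous off the origin, hence $\mathring D^2w$ is continuous.

For bounded $a$ and $|p|\le1$,
$$|\Phi(a+p)-\Phi(a)-\nabla\Phi(a)\cdot p|\le C|p|^2(1+|\log|a||).$$
By dominated convergence, $w$ has a second order expansion at each point of $K$, with matrix $\frac v2I+\mathring D^2w$. This matrix is nonnegative. It is singular, because the point is not isolated in $K$. Thus $v=\sqrt2|\mathring D^2w|$ on $K$, so $v|_K$ is continuous. A logarithmic potential that is continuous relative to its support is continuous [15, Theorem 3.1.3]. Hence $w\in C^2$.

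(ii) The measures are locally bounded. Use (3.1) with a smooth cutoff, and pass to the limit in $w_k\mu_k=0$. By (i) the limit measure has no atoms, which gives the last assertion. ■

We put $K_0=\{x\in K:D^2w(x)=0\}$. For an affine function $\ell$, define
$$X_\ell=\ell v-2\nabla\ell\cdot\nabla w.\qquad\text{Then}\quad\Delta X_\ell=\ell(\mu+f),\qquad X_\ell=\ell v\ \text{ on }K.\tag{3.3}$$
If $X$ is continuous and $\Delta X$ is a measure, then $\Delta X^+$ dominates both $\chi_{\{X>0\}}\Delta X$ and $\chi_{\{X\ge0\}}\Delta X$. This is Kato's inequality, obtained by mollification. Since $v\ge0$ on $K$, it yields
$$\Delta X_\ell^\pm\ge\ell^\pm\mu-|\ell f|.\tag{3.4}$$

**4. Contact points with nonzero Hessian.**

**LEMMA 4.1.** *For every solution, $\mu\llcorner(K\setminus K_0)$ is rectifiable.*

*Proof:* Fix a point of $K\setminus K_0$, and let $n$ span the range of $D^2w$ there. In a small disc $B$ about it, $v\ge v_0>0$ and $K$ lies on the $C^1$ curve $\Gamma=\{\partial_nw=0\}$. The direction of $\Gamma$ varies as little as we like. The potential of $\mu$ is continuous, so by Dini's theorem we may shrink $B$ until
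$$\int_B\Big(1+\log^+\frac1{|x-\xi|}\Big)d\mu(\xi)\le\delta\quad\text{for all }x,$$
with $\delta/v_0$ small. Let $B'$ be the concentric disc of half the radius. It suffices to prove $\limsup_{r\downarrow0}\mu(B_r(x_0))/r<\infty$ for $\mu$-almost every $x_0\in B'$. We take coordinates with $x_0=0$ and $D^2w(0)=v(0)e_2\otimes e_2$.

*Step 1: $|x_2|\le C|x|^{7/4}$ on $K\cap B$.* Identify $\mathbb R^2$ with $\mathbb C$, and put $k(x,\xi)=\log|1-x/\xi|+\operatorname{Re}(x/\xi)$. Then
$$|\xi|\,|k(x,\xi)|\le C|x|\min\Big(1,\frac{|x|}{|\xi|}\Big)\Big(1+\log^+\frac1{|x-\xi|}\Big).\tag{4.1}$$
By (3.1), near the origin,
$$X_{x_2}(x)=\frac1{2\pi}\int_Bk(x,\xi)\,\xi_2\,d\mu(\xi)+\lambda(x)+O(|x|^{7/4}),$$
with $\lambda$ affine. The integral is $o(|x|)$ by (4.1), while $X_{x_2}=-v(0)x_2+o(|x|)$. Hence $\lambda=-v(0)x_2$. On $K$, the left side equals $vx_2$. For $\sigma>0$, the finite number
$$m_\sigma=\sup_{K\cap B\setminus\{0\}}\frac{|x_2|}{|x|(|x|+\sigma)^{3/4}}$$
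therefore satisfies $m_\sigma\le C+C\delta m_\sigma/v_0$. Absorb the last term and let $\sigma\downarrow0$.

*Step 2: gaps.* Let $a,b\in B'$ be consecutive points of $K$ on $\Gamma$, with distance $d$ and direction $e$. If $\vartheta$ is the angle between $x$ and $e$, then
$$8\pi|x|^2\partial_e^4\Phi=2\cos4\vartheta-4\cos2\vartheta,$$
which is at most $-1$ when $x$ is nearly parallel to $\pm e$. So, on the open chord from $a$ to $b$,
$$\partial_e^4\big(\Phi*(\mu\llcorner B)\big)\le-cI,\qquad I=\int_B\frac{d\mu(\xi)}{d^2+|\xi-a|^2}.$$
Apply cubic Hermite interpolation on the chord to (3.1). The interpolant of $w$ vanishes. The interpolation error of $h\in H^4$ is $O(d^3)$ by the Bramble-Hilbert lemma. The Hermite remainder formula gives
$$0\le w(a+se)\le Cd^3-cIs^2(d-s)^2.$$
Thus $w\le Cd^3$ on the chord, and $I\le C/d$. Summing over all such gaps, with $\sum d_j<\infty$, we find
$$\sum_j\frac{d_j^2}{d_j^2+|x_0-a_j|^2}<\infty\quad\text{for }\mu\text{-a.e. }x_0.$$

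Take such an $x_0$ that is a two-sided accumulation point of $K$. All gaps close to $x_0=0$ have $d_j\le|a_j|/10$. By Step 1, a point $(s,0)$ near $0$ is within $C|s|^{7/4}$ of $K$, or of the chord above it. Since $\sqrt w$ is locally Lipschitz,
$$\int_{|s|<s_0}\frac{w(s,0)}{s^4}\,ds\le C+C\sum_{d_j\le|a_j|/10}\frac{d_j^4}{|a_j|^4}<\infty.\tag{4.2}$$
Also $\int_B|f|/|x-x_0|\,dx<\infty$ for $\mu$-a.e. $x_0$. Indeed, $|x|^{-1}*(\mu\llcorner B)\in L^2_{\rm loc}$, because $\mu\llcorner B$ has finite logarithmic energy.

*Step 3.* Put $Z=r+|x_2|-ix_1$ and $\zeta_r=\operatorname{Re}(Z^{-1}+|x_2|Z^{-2})$. Then
$$\frac r{|Z|^2}\le\zeta_r\le\frac2{|x|},\qquad\Delta^2\zeta_r=24\operatorname{Re}(r-ix_1)^{-4}\,\mathcal H^1\llcorner L.$$
Test the equation with $\zeta_r$ times a fixed cutoff. This bounds $\mu(B_r)/r$ by a constant plus multiples of $\int_B|f|/|x|$ and of (4.2). ■

**5. Passage to blow-up limits.** An *entire* solution is a solution in $\mathbb R^2$ with zero load. It is *degenerate* if $K=K_0\ne\emptyset$. The solutions $(x_2^+)^3+b(x_2^-)^3$, $0\le b\le1$, are called *flat*.

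Let $\mathcal T(W)$ be the set of locally uniform limits of functions obtained from $W$ by rigid motions, dilations and positive factors. By a diagonal argument, $\mathcal T(W')\subset\mathcal T(W)$ if $W'\in\mathcal T(W)$.

We need two classical facts.

(A) *Denjoy-Carleman-Ahlfors theorem* [12, Chapter 8]. There are no four nonnegative, nontrivial, continuous subharmonic functions on $\mathbb R^2$ that are $o(|x|^2)$ and have disjoint positivity sets.

(B) Let $G$ be the Green function of a half-plane bounded by $L$. Put $P(x,\xi)=G(x,\xi)/|\xi_2|$, extended continuously to $\xi\in L$. The explicit formula for $G$ gives
$$r^{-3}\int_{B_r}P(x,\xi)\,dx\le\frac C{r^2+|\xi|^2}.\tag{5.1}$$
By the Riesz-Herglotz representation [5], every nonnegative superharmonic $u$ on the half-plane equals $\alpha|x_2|+\int P(\cdot,\xi)\,d\lambda$, with $\alpha\ge0$, $\lambda\ge0$ and $\int(1+|\xi|^2)^{-1}d\lambda<\infty$. Hence $u\ge\alpha|x_2|$, and $u(R\,\cdot)/R\to\alpha|x_2|$ in $L^1_{\rm loc}$ as $R\to\infty$.

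**LEMMA 5.1.** *Let $w$ be a solution, $0\in K_0$, $\gamma\ge1$ and $m(r)=\int_0^r\mu(B_s)\,ds/s$. Assume that, as $r\downarrow0$,*
$$\mu(B_r\setminus K_0)+r\|f\|_{L^2(B_r)}=o(\mu(B_r)),\qquad\limsup m(r)/r^\gamma>0.$$
*Then there are $r_k\to0$ and $c_k>0$, with $\mu(B_{Rr_k})\le C_Rc_k$ for each $R$, such that $w_k=w(r_k\,\cdot)/(c_kr_k^2)$ converges to a degenerate entire solution $W$. The loads of $w_k$ tend to zero in $L^2_{\rm loc}$, and $M(\Delta W,R)\le CR^\gamma$ for $R\ge1$.*

*Proof:* We have $2\pi M(v,r)=(1+o(1))m(r)$. Choose $s_0>0$ and $s_k\to0$ such that $m(s)/s^\gamma\le2m(s_k)/s_k^\gamma$ on $[s_k,s_0]$. Let $r_k$ be the largest $r\le s_k$ for which $\partial B_r$ meets $K$, and put $c_k=m(r_k)+\mu(\bar B_{r_k})$.

On $[r_k,s_k]$ we have $m(s)\le c_k(1+\log(s/r_k))$. Consequently
$$m(Rr_k)\le2c_kR^\gamma\quad(1\le R\le s_0/r_k),\qquad m(3r_k)\ge c_k.$$
This bounds the rescaled measures and shows that the loads tend to zero. By (3.2) and Lemma 3.2, a subsequence converges to an entire solution $W\not\equiv0$. It satisfies $W(0)=0$ and $\mathring D^2W(0)=0$, and it has a zero on $\partial B_1$.

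If $\Delta^2W=0$, then (3.2) and $W\ge0$ make $W$ a quadratic polynomial. It would be a multiple of $|x|^2$, which is impossible. So $\Delta^2W\neq0$. Each point of its support is a limit of rescaled points of $K_0$. Hence $\mathring D^2W=0$ there, and $D^2W=0$ by Lemma 3.2(i). ■

**LEMMA 5.2.** *Let $W$ be entire, and let $V=\Delta W$ satisfy $0\le V\le C(1+|x|)$. If $V$ is harmonic in a half-plane and $\limsup_{R\to\infty}M(V,R)/R>0$, then $\mathcal T(W)$ contains a flat solution.*

*Proof:* Let the half-plane be $\{x_2>0\}$. A sequence $W(R_k\,\cdot)/R_k^3$ converges to a solution whose Laplacian $V_1$ satisfies $0\le V_1\le C|x|$ and $V_1\not\equiv0$. By (B), $V_1=\alpha x_2$ in the upper half-plane.

Since $V_1$ is continuous and subharmonic, the Phragmén-Lindelöf principle gives $V_1\le C'|x_2|$ in the lower half-plane. Apply (B) there to $C'|x_2|-V_1$. A second limit of the same kind has Laplacian $\alpha x_2^++\alpha'x_2^-\ge V_1$, so $\alpha+\alpha'>0$. This solution vanishes on $L$ together with its gradient. It therefore equals $(\alpha(x_2^+)^3+\alpha'(x_2^-)^3)/6$. ■

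**LEMMA 5.3.** *If $W$ is a degenerate entire solution with $V=\Delta W\ge0$, then $\mathcal T(W)$ contains a flat solution.*

*Proof:* Put $D=\{V>0\}$. Since $V$ is harmonic off $K$, we have $\partial D=K$. Take a disc in $D$ that touches $K$. Hopf's lemma gives $M(V,r)\ge cr$ about the touching point.

Replace $W$ by the limit from Lemma 5.1 with $\gamma=1$. Now $V\le C(1+|x|)$, and $V$ is harmonic in a half-plane. By Lemma 5.2, we may assume
$$V=o(|x|),\qquad\text{and hence}\qquad\nabla W=o(|x|^2).$$

It suffices to find an analytic arc in $K$ with $V>0$ on one side. Near a point of such an arc, the subharmonic function $V$ is at most a multiple of the distance to the arc. On the positive side it is also at least such a multiple. So Lemma 5.2 applies to a limit of $W(r\,\cdot)/r^3$ at that point.

Let $D_0$ be a component of $D$.

*Case 1: $\nabla V(p)=0$ for some $p\in D_0$.* Let $e$ be a unit eigenvector for the largest eigenvalue $\Lambda$ of $D^2W(p)$. Then $s=2\Lambda-V(p)\ge0$. Choose the affine function $\ell$ with $\nabla\ell=e$ and $\ell(p)=\partial_eW(p)/\Lambda$, and put
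$$Y=X_\ell+s\ell=(V+s)\ell-2\partial_eW.$$
Then $Y(p)=0$ and $\nabla Y(p)=0$. Furthermore, $\Delta Y=\ell\,\Delta^2W$ and $Y=s\ell$ on $K$. Thus, for every component $U$ of $\{Y\ne0\}$, the function $|Y|\chi_U$ is subharmonic in $\mathbb R^2$. In particular, $U$ is unbounded.

If $Y\not\equiv0$ near $p$, at least four sectors of alternating sign meet at $p$. They lie in different components, since otherwise a Jordan curve through $p$ would enclose a component. This contradicts (A). Hence $Y=0$ in $D_0$.

We claim that $\partial D_0\subset\{\ell=0\}$. For $s>0$, this follows from $Y=s\ell$ on $K$. For $s=0$, apply (3.3) to the $C^2$ function $W\chi_{D_0}$. It gives $\ell\,\Delta(V\chi_{D_0})=0$, and the claim follows from the minimum principle.

So either $D_0$ is a half-plane, and we are done, or $D_0=\mathbb R^2\setminus K$ with $K\subsetneq\{\ell=0\}$. In the second case, $0=\partial_eY=V+s-2\partial_e^2W$ on $\{\ell=0\}\setminus K$. Approaching $K$, we see that $s=0$. The second derivative of $W$ along the line is then $V/2$, which is positive off $K$. Hence $K$ has no bounded gaps, and it contains a segment.

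*Case 2: $\nabla V\ne0$ in $D_0$.* In complex notation, put $Z=X_{x_1}+iX_{x_2}=zV-4W_{\bar z}$. This function is harmonic in $D_0$, vanishes on $\partial D_0$, and satisfies
$$Z_z=zV_z.\tag{5.2}$$
We construct a nonconstant holomorphic map $\varphi$ into $D_0$, defined on one side of a segment or circular arc, such that $V\circ\varphi$ and $Z\circ\varphi$ tend to zero there.

Suppose that $D_0$ is not simply connected. Then some Jordan curve in $D_0$ encloses a point of $\partial D_0$. Let $c>0$ be the minimum of $V$ on this curve. Near an enclosed point of $D_0$ with $V<c$, invert a holomorphic function whose imaginary part is $V$. The enclosed part of $D_0\cap\{c_1\le V\le c_2\}$ is compact for $0<c_1<c_2<c$. So the inverse continues to a bounded map $\varphi$ on $\{0<\operatorname{Im}\zeta<c\}$, with $V\circ\varphi=\operatorname{Im}\zeta$. It has the required property on the real axis.

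If $D_0$ is simply connected, let $\varphi$ be a Riemann map from the unit disc. It has finite radial limits almost everywhere. Four radii with finite limits divide the disc into sectors $S_j$. Let $C$ bound $V+|Z|$ on the images of these radii. By (A), one of the subharmonic functions $(V+|Z|-C)^+\chi_{\varphi(S_j)}$ vanishes. In that sector, $V\circ\varphi$ and $Z\circ\varphi$ are bounded and harmonic, with radial limit zero almost everywhere. So they vanish continuously on its open arc.

In both situations, the two functions extend harmonically by reflection. Hopf's lemma gives $\partial_\zeta(V\circ\varphi)\ne0$ on the arc. By (5.2),
$$\varphi=\partial_\zeta(Z\circ\varphi)\big/\partial_\zeta(V\circ\varphi)$$
extends holomorphically as well. Near a point with $\varphi'\ne0$, it parametrizes the required analytic arc. ■

**6. Persistence of flat pieces.** A *profile* in a disc is a function $q=(\ell_1^+)^3+(\ell_2^+)^3$, where the affine functions $\ell_1,\ell_2$ are nowhere both positive in the disc. Profiles are solutions with zero load.

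Let $w$ be a solution and $q$ a profile. Test $\Delta^2(w-q)$ with $\eta^4(w-q)$, where $\eta$ is a cutoff. For discs $B'\Subset B$, this gives
$$\|w-q\|^2_{H^2(B')}+\int_{B'}q\,d\mu+\int_{B'}w\,d(\Delta^2q)\le C\big(\|w-q\|^2_{L^2(B)}+\|f\|^2_{L^2(B)}\big).\tag{6.1}$$

**LEMMA 6.1.** *There is $\epsilon>0$ with the following property. Let $w$ be a solution and $q$ a profile in $B_1$, with $\ell_1(0)=0$, $\frac12\le|\nabla\ell_1|\le2$ and $|\nabla\ell_2|\le2$. Assume*
$$\|w-q\|_{L^2(B_1)}\le E\le\epsilon,\qquad\|f\|_{L^2(B_1)}\le\epsilon E,\qquad\mu(B_1\setminus K_0)\le\epsilon,$$
*with $E>0$. Then there are $\varrho\in[\epsilon,\frac14]$ and a profile $q'$ in $B_{2\varrho}$ such that*
$$\|w-q'\|_{L^2(B_{2\varrho})}\le\tfrac12\varrho^4E,\qquad\|\ell_1'-\ell_1\|_{C^1(B_1)}\le E^{1/2},\qquad|\nabla\ell_2'|^3\le|\nabla\ell_2|^3+E^{1/2}.$$

*Proof:* Take counterexamples with $\epsilon_k\to0$. We find a fixed $\varrho$ that works along a subsequence. After rotations,
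$$q_k=a_k(x_2^+)^3+b_k(\tau_k^+)^3,\qquad|\nabla\tau_k|=1,$$
with $\tau_k\le0$ on the upper half-disc. For $d_k=-\tau_k(0)$, this implies $|\tau_k+x_2|\le Cd_k$ in $B_1$. Along a subsequence, one of three cases holds.

- (I) $b_k/E_k$ is bounded, or $d_k\ge c>0$. We replace $b_k$ by $0$.
- (II) $b_k/E_k\to\infty$, and $b_kd_k/E_k$ is bounded. We replace $\tau_k$ by $-x_2$.
- (III) $d_k\to0$ and $b_kd_k/E_k\to\infty$.

After these changes, $\|w_k-q_k\|_{L^2(B)}\le CE_k$ in a fixed disc $B$ about $0$. Its upper and lower halves are denoted by $B_\pm$. We may assume $a_k\to a>0$ and $b_k\to b$.

*Step 1: linearization.* By (6.1), $\phi_k=(w_k-q_k)/E_k$ converges weakly in $H^2_{\rm loc}(B)$ to some $\phi$. The bound on $\int q_k\,d\mu_k$ shows that $\phi$ is biharmonic in $B_+$, and in cases II and III also in $B_-$. In case I, $\phi\ge0$ in $B_-$.

For a test function $\zeta(x_1)\ge0$, the functions $\pi_k(x_2)=\int\zeta\phi_k\,dx_1$ are bounded in $C^{1,1/2}$ near $0$. By (6.1), $0\le\pi_k(0)\le CE_k$. Since $w_k\ge0$, also $\pi_k(x_2)\ge-C|x_2|^3/E_k$. Taking $x_2=\pm E_k^{2/3}$ gives $\pi_k'(0)\to0$. Therefore $\phi$ and $\nabla\phi$ vanish on $L$.

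Boundary regularity yields $\phi=x_2^2\gamma_+$ in $B_+$. In cases II and III it also yields $\phi=x_2^2\gamma_-$ in $B_-$. The functions $\gamma_\pm$ are smooth up to $L$.

*Step 2: a sign condition in cases I and II.* For real $h$, form $X_{x_2-hE_k}$ with $w_k$ and divide by $E_k$. These functions are bounded in $L^2_{\rm loc}$. By (3.4), their Laplacians are locally bounded as measures. So they converge in $L^1_{\rm loc}$, and the limit is
$$Y_h=Y-6h(ax_2^++bx_2^-),\qquad Y=x_2\Delta\phi-2\partial_2\phi.$$
By (3.4), $Y^\pm$ are subharmonic, and hence belong to $H^1_{\rm loc}$. From above, $Y$ vanishes on $L$. Comparison in half-discs then gives $|Y|\le C|x_2|$ locally.

Thus $Z=Y\chi_{B_-}$ is a difference of two nonnegative subharmonic functions bounded by $C|x_2|$. Its Laplacian is nonpositive in $B_-$. On $L$, it equals $n_-\mathcal H^1$ with $n_-$ locally bounded. By differentiation of measures, at $\mathcal H^1$-a.e. $x^*\in L$,
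$$Y(x^*+r\,\cdot)/r\to n_+x_2^++n_-x_2^-\quad\text{in }L^1_{\rm loc}.$$
Here $n_+=-2\gamma_+$, and $n_-=2\gamma_-$ in case II. We claim
$$bn_+\ge an_-\quad\text{a.e. on }L.\tag{6.2}$$
The claim is invariant under reflection in $L$, so we may assume $a\ge b$.

We use the following inequality. Let $x_0\in K_0$ and $\ell=x_2-(x_0)_2$. By Green's formula, $J(r)=r^{-3}\int_{\partial B_r(x_0)}\ell X_\ell$ has the derivative $r^{-3}\int_{B_r(x_0)}\ell^2\,d(\mu+f)$. Also $J(0+)=0$, since $D^2w(x_0)=0$. Hence
$$\int_{B_r(x_0)}\ell X_\ell\,dx\ge-Cr^5\|f\|_{L^2}.\tag{6.3}$$

Suppose that (6.2) fails at a point $x^*$ as above, and put $h=n_+/(6a)$. Then $Y_h(x^*+r\,\cdot)/r\to\sigma x_2^-$ with $\sigma>0$. By (3.4), as $r\downarrow0$,
$$\limsup_k\int_{B_r(x^*)}\Big(\frac{x_2}{E_k}-h\Big)^-d\mu_k=o(r),\qquad\limsup_k\int_{B_r(x^*)}\frac{|x_2|}{E_k}\,d\mu_k\le Cr.$$
On the other hand, $\mu_k(B_r(x^*))\to12(a+b)r$, and the mass outside $K_0$ tends to zero. By Chebyshev's inequality, there are points $x^k\in K_0\cap B_r(x^*)$ such that, along a subsequence,
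$$x^k\to x^r\in L,\qquad x^k_2/E_k\to h_r\ge h-o(1)\quad(r\downarrow0).$$
Divide (6.3) at $x^k$ by $E_k$ and pass to the limit. Since $a\ge b$,
$$0\le\int_{B_r(x^r)}x_2Y_{h_r}\le\int_{B_r(x^r)}x_2Y_h+o(r^4)=-\frac\pi8\sigma r^4+o(r^4).$$
This contradiction proves (6.2).

*Step 3: cases II and III.* Let $\Lambda_\pm$ be the affine Taylor polynomials of $\gamma_\pm$ at $0$. Put
$$\ell_1'=a_k^{1/3}\Big(x_2+\frac{E_k}{3a_k}\Lambda_+\Big),\qquad\ell_2'=b_k^{1/3}\Big(\tau_k+\frac{E_k}{3b_k}(\Lambda_--C_1\varrho^2)\Big).$$
Then $\limsup_k\|w_k-q_k'\|_{L^2(B_{2\varrho})}/E_k\le C\varrho^5$, and the bounds on $\ell_1',\ell_2'$ hold for large $k$. It remains to check that $\ell_1'$ and $\ell_2'$ are not both positive in $B_{2\varrho}$.

In case III, $\tau_k\le-d_k/2$ on the upper half of $B_{1/2}$, while both corrections in the brackets are $o(d_k)$. This settles case III.

In case II, points where both functions are positive would approach $L$ and satisfy $b_k\Lambda_++a_k\Lambda_->a_kC_1\varrho^2$. But (6.2) says that $b\gamma_++a\gamma_-\le0$ on $L$. This is a contradiction if $C_1$ is large, independently of $\varrho$.

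*Step 4: case I.* Here $b=0$, so (6.2) gives $\Delta Z\le0$ in $B$. Let $\psi=\phi\chi_{B_-}\ge0$ and $V=\Delta\psi$. Then $\lambda=-x_2\Delta V=-\Delta Z$ is a nonnegative measure. Testing with odd functions shows that, in a smaller lower half-disc,
$$V=H-\int P(\cdot,\xi)\,d\lambda(\xi).$$
Here $\lambda$ is restricted to a neighbourhood of $0$, and $H$ is harmonic and odd in $x_2$.

If $\int|\xi|^{-2}d\lambda=\infty$, Fatou's lemma gives $r^{-3}\int_{B_r}V\to-\infty$. This contradicts (3.2), because $\psi\ge0=\psi(0)$. So the integral is finite. By (5.1) and dominated convergence, $V(r\,\cdot)/r\to6b'x_2^-$ in $L^1_{\rm loc}$ for some $b'$.

By (3.2), the nonnegative functions $\psi(r\,\cdot)/r^3$ are bounded in $L^1_{\rm loc}$. Elliptic estimates make them precompact in $L^2_{\rm loc}$. Every limit vanishes in the upper half-plane, so it equals $b'(x_2^-)^3$, and $b'\ge0$.

Take $\ell_1'$ as in Step 3 and $\ell_2'=-(E_kb'/a_k)^{1/3}\ell_1'$. Then
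$$\limsup_k\|w_k-q_k'\|_{L^2(B_{2\varrho})}/E_k=o(\varrho^4).$$
In each case, a small fixed $\varrho$ yields the assertion for large $k$. ■

**LEMMA 6.2.** *There are $\delta,c_*>0$ with the following property. Let $w$ be a solution in $B_2$ and $q$ a flat solution, with*
$$\|w-q\|_{L^2(B_2)}\le\delta,\qquad\mu(B_2\setminus K_0)+\|f\|^2_{L^2(B_2)}\le\delta.$$
*Then there is a compact set $G\subset B_1$ such that $\mu\llcorner G$ is rectifiable and $\mu(G)\ge c_*$.*

*Proof:* Fix $E_0$ small in terms of $\epsilon$, and then $\delta$ with $\delta^{1/4}\le\epsilon E_0$. Put $\lambda=\mu\llcorner(B_2\setminus K_0)+f^2dx$. By the Hardy-Littlewood inequality, the numbers $s\in(-\frac12,\frac12)$ with
$$\lambda(\{|x_1-s|<r\})\le\delta^{1/2}r\quad\text{for all }r>0$$
form a set of measure at least $\frac12$.

For such $s$, start with $x^0=(s,0)$ and $r_0=1$. Apply Lemma 6.1 successively to $w^j=w(x^j+r_j\,\cdot)/r_j^3$, with $E_j=2^{-j}E_0$. Each time, put $r_{j+1}=\varrho r_j$, and let $x^{j+1}$ be the point of the line $x_1=s$ at which the new $\ell_1'$ vanishes.

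The hypotheses persist. The rescaled shift is at most $CE_j^{1/2}\le\varrho$. The changes in $\nabla\ell_1$ and the increases in $|\nabla\ell_2|^3$ have a small sum. The mass outside $K_0$ is at most $\delta^{1/2}$. The load has norm at most $\delta^{1/4}r_j^{1/2}\le\epsilon E_j$.

The points $x^j$ converge to a zero $x(s)$ of $w$, close to $L$. By (6.1), $w^j$ is uniformly within $CE_j$ of its profile on $B_{1/2}$. Since $r_{j+1}\ge\epsilon r_j$ and $E_0$ is small, it follows that
$$w(x(s)+y)>0\quad\text{if }0<|y|\le\tfrac14,\ y_2\ge|y|/2.$$
Testing the equation with bump functions also gives
$$cr\le\mu(B_r(x(s)))\le Cr\quad\text{for }r\le\tfrac18.$$
By the first property, the closure $G$ of the points $x(s)$ lies on a Lipschitz graph. By the second, $\mu$ and $\mathcal H^1$ are comparable on $G$. Finally, $\mathcal H^1(G)\ge\frac12$. ■

**7. The structure of the multiplier.** We first complete the analysis of the slices.

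**THEOREM 7.1.** *For every solution in an open subset of $\mathbb R^2$ with load $f\in L^2_{\rm loc}$, the absolutely continuous part of $\mu$ is $-f\chi_{\{w=0\}}$, and the singular part $\mu^s$ is rectifiable.*

*Proof:* We have $v=0$ a.e. on $\{w=0\}$. If $\Delta v$ is a measure, its absolutely continuous part vanishes a.e. on every level set of $v$, see [4]. This gives the first assertion.

By Lemma 4.1, it remains to treat $\mu^s\llcorner K_0$. Remove its maximal rectifiable part. The rest has the form $\mu\llcorner U$, where $U\subset K_0$ is a Lebesgue null set, and $\mu(U\cap G)=0$ whenever $\mu\llcorner G$ is rectifiable.

Suppose that $\mu(U)>0$. By Kato's inequality, $\Delta v^-$ is a measure. Besicovitch's differentiation theorem provides a point of $U$, taken as the origin, and a number $\beta$ such that
$$\mu(B_r\setminus U)+\int_{B_r}(1+f^2)\,dx+|\Delta v^--\beta\mu|(B_r)=o(\mu(B_r)).\tag{7.1}$$
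Lemma 5.1 applies with $\gamma=2$. It gives a degenerate entire solution $W$, and $V=\Delta W$ satisfies $\Delta V^-=\beta\Delta V$. As $V^-$ is subharmonic, $\beta\ge0$.

We show that $V\ge0$. If $\beta=0$, then $V^-$ is a nonnegative harmonic function with a zero, so it vanishes. If $\beta>0$, then $H=\beta V-V^-$ is harmonic and
$$V=H^+/\beta-H^-/(1+\beta).$$
A regular nodal arc of $H$ then belongs to the support of $\Delta V$. On this arc, $W$ and $\nabla W$ vanish. On one side of it, $W\ge0$ is strictly superharmonic. This contradicts Hopf's lemma.

By Lemma 5.3, some fixed rescaling of $W$ is within $\delta/2$ of a flat solution in $L^2(B_2)$. Consider the corresponding rescalings of the functions $w_k$ from Lemma 5.1. Their loads tend to zero, and by (7.1) so does their mass outside the rescaled set $U$. For large $k$, Lemma 6.2 applies. It shows that this mass is at least $c_*$, a contradiction. ■

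*Proof of Theorem 2.1:* We return to the notation of Lemma 3.1. Let $N=2$ and fix a time at which its conclusions hold and $w(\cdot,t)\in H^3_{\rm loc}$. In local isothermal coordinates, $A_0$ is a positive multiple of $-\Delta$ plus first order terms. So $w(\cdot,t)$ is a solution in the sense of Section 3. The lower order terms enter its $L^2$ load and vanish a.e. on $\{w=0\}$.

By Theorem 7.1, $\bar\mu_t=\kappa\mu_t$ is the sum of $\rho\chi_{\mathcal A}$ and a rectifiable measure. For $N=1$, add a dummy space variable. The singular part of $\bar\mu_t\otimes dx_2$ is rectifiable, so that of $\bar\mu_t$ is purely atomic.

Now put $v=A_0w$, which belongs locally to $H^1(0,T;L^2)$ by Lemma 3.1. Choose a Borel set of full measure consisting of times as above that are Lebesgue points of $v_t$ and $F$, as maps into $L^2_{\rm loc}(\Omega)$. Let $\Sigma$ consist of the points $(x_0,t_0)$, with $t_0$ in this set, for which there are $\theta\in(0,\infty)$ and a unit vector $n$ such that
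$$r^{1-N}\int\zeta_r\,d\bar\mu_{t_0}\to\theta\int_{n^\perp}\zeta\,d\mathcal H^{N-1},\qquad\zeta_r=\zeta\Big(\frac{\cdot-x_0}r\Big),$$
for all test functions $\zeta$. This set is Borel. A rectifiable measure has such tangents at almost all of its points, and has density zero $\mathcal H^{N-1}$-almost everywhere else [3, Chapter 2]. An $L^2$ function does not contribute to the limit. This proves (2.2).

Fix $(x_0,t_0)\in\Sigma$ and $R>0$. For $|t-t_0|\le Rr^2$, the choice of $t_0$ gives
$$\|v(t)-v(t_0)\|_{L^2(B_{Rr}(x_0))}\le\int_{|s-t_0|\le Rr^2}\|v_t(s)\|_{L^2(B_{Rr}(x_0))}\,ds=o(r^2).$$
Hence $\int v(t)A_0(t)\zeta_r\,dx$ differs from its value at $t_0$ by $o(r^{N/2})$. Since $N\le2$, this is $o(r^{N-1})$. We obtain
$$\kappa r^{1-N}\int v(t)A_0(t)\zeta_r\,dx\to\theta\int_{n^\perp}\zeta\,d\mathcal H^{N-1},\tag{7.2}$$
uniformly for $|t-t_0|\le Rr^2$ and for $\zeta$ in compact families of test functions. Integrate in $t$. The contribution of $F$ tends to zero by the same estimate, and (2.3) follows.

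To construct the graphs, fix $0\le\zeta\in C_c^\infty(B_{1/4})$ with $\zeta(0)>0$. Let $D(x,t,r)$ be the left side of (7.2) with centre $x$. For $k\in\mathbb N$ and $e$ in a countable dense set of directions, let $\Sigma^{k,e}$ consist of those $(x,t)\in\Sigma$ for which, for all $r\le1/k$,
$$D(x,t,r)>\frac1k>D(x+r\xi,t+r^2\sigma,r)\quad\text{whenever }|\xi|,|\sigma|\le1,\ |\xi\cdot e|\ge\tfrac12.$$
By (7.2), these sets cover $\Sigma$.

Take two distinct points of $\Sigma^{k,e}$ with $r=\max(|x-x'|,|t-t'|^{1/2})\le1/k$. The two inequalities force $|(x-x')\cdot e|<r/2$. Thus
$$|(x-x')\cdot e|\le|(x-x')\cdot e^\perp|+|t-t'|^{1/2}.$$
Divide $\Sigma^{k,e}$ into countably many small pieces and apply McShane's extension theorem to each. ■

**REMARK 7.2.** *The same reduction applies to the stationary version of (P) in the plane, with $y_d\in L^2$, $u_d\in H^2_{\rm loc}$ and $y_c\in H^4_{\rm loc}$. Inside $\Omega$, its multiplier is a function plus a rectifiable measure.*

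**8. Examples.** Let $\mathcal L=\partial_t-\Delta$, $y_0=y_c=0$ and $0\le\eta\in C_c^\infty(Q)$. In both examples, the adjoint state $-\kappa(\bar u-u_d)$ has compact support, and the optimality system holds by construction. Convexity then gives optimality.

**8.1. Example 1.** The surface term in (2.2) does occur. Let $u_d=0$, let $\gamma(t)$ be smooth, and put
$$\bar y=\eta\,\big((x_1-\gamma(t))^+\big)^3,\qquad\bar u=\mathcal L\bar y.$$
Then $\mathcal L^*\mathcal L\bar y=6\eta\,\delta(x_1-\gamma(t))+g$ with $g$ bounded. For $y_d=\bar y+\kappa g$, the multiplier is $\bar\mu=6\kappa\eta\,\delta(x_1-\gamma(t))$.

**8.2. Example 2.** The regularity assumption on $u_d$ cannot be replaced by $u_d\in C^1(\bar Q)$. As in the second test of [13], we place the singularity in $u_d$. Let $\Psi(x_1)$ be a $C^1$ function whose second derivative is a Cantor measure, and put $u_d=\eta\Psi/\kappa$. Then
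$$-\kappa\mathcal L^*u_d=\eta\Psi''+g,$$
with $g$ bounded. For $y_d=g$, the solution is $\bar y=\bar u=0$, and its multiplier is $\bar\mu=\eta\Psi''$. If $\eta$ does not vanish identically on the support of $\Psi''$, this measure is not of the form (2.2).
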